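# Event-Triggered Control of Weakly Unstable Linear Systems under Packet Loss Ratios Close to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-feedback stabilization of a noise-free discrete-time linear system is studied over a channel with random losses and jamming. The channel is described by a bound $\rho$ on the long-run fraction of packet exchange *attempts* that fail. Let $\nu$ be the number of plant eigenvalues on or outside the unit circle, and let $H$ be the sum of the logarithms of their moduli. The stability conditions of Cetinkaya, Ishii, and Hayakawa force $\rho<m/\nu$ when the plant has $m<\nu$ inputs. We weaken these conditions by changing the triggering rule. As a result, every stabilizable plant is almost surely exponentially stabilized by an explicit static gain and trigger whenever $\rho<1/(1+8\nu H)$. For $H=0$ this covers every $\rho<1$. We also show that, for actuators that can only apply, hold, or zero a received input, the resulting bound on $\rho/(1-\rho)$ is optimal up to logarithmic factors in the worst case over plants with $\nu\le n$ and $H\le h$, where $n\ge2$ and $0<h\le1$.

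## I. Introduction

Packets exchanged between a plant and a remote controller can be lost by accident or destroyed on purpose. Accidental losses are usually given a stochastic model, under which mean-square stabilizability is governed by the unstable eigenvalues of the plant [1], [2]. Attacks need not follow any distribution, and they are instead described by a budget, such as the bound on attack duration in [3].

Cetinkaya, Ishii, and Hayakawa [4], [5] treated both kinds of loss through a single bound $\rho$ on the fraction of failed attempts. The main theorem of [4] gives almost sure asymptotic stability of an event-triggered loop if there exist a gain $K$, a matrix $P>0$, and scalars $\beta\in(0,1)$, $\varphi\ge1$ with

$$
(A+BK)^{\mathrm T}P(A+BK)\le\beta P,\qquad A^{\mathrm T}PA\le\varphi P,\qquad (1-\rho)\ln\beta+\rho\ln\varphi<0. \tag{1}
$$

The same authors later obtained less conservative tests by lifting and linear programming [6], which they applied to loops that transmit at every step. Greater resilience is also available when the actuator side runs a predictor [7]. Here, as in [4], the plant side may evaluate a triggering condition but may not compute control inputs.

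In this paper we show that the timing of the attempts is itself a source of resilience. Under the model of [4], every attempt enlarges the attacker's budget, including attempts whose success would achieve little. We therefore transmit only when an uncontrolled step would fail to contract a Lyapunov-like function. With $\nu$ and $H$ as in the abstract, the results are as follows.

1. We prove a stability theorem whose hypotheses are implied by (1). For every stabilizable plant they can be met in closed form if $\rho<1/(1+8\nu H)$. If the actuator must hold its input between attempts, as in [4], then $\rho<1/(1+16\nu H)$ suffices. By contrast, (1) forces $\rho<m/\nu$ whenever $m<\nu$.
2. No analysis of loops that transmit at every step can give this result. For a single-input plant with at least two eigenvalues outside the unit circle and spectral radius $e^\eta\le e$, all such loops need $1-\rho\ge\eta^{3/4}/11$. For our law, $1-\rho\ge8\nu^2\eta$ is enough.
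3. For $n\ge2$ and $0<h\le1$, the guarantee $\rho/(1-\rho)<1/(8nh)$ for plants with $\nu\le n$ and $H\le h$ cannot be improved by more than a factor of order $\min\{n,\ln^4(n/h)\}$. This holds for all causal schemes whose actuator only applies, holds, or zeroes a received input.

Several ingredients come from earlier work. Lyapunov-based triggering and the counting of successes and failures follow [4]. Zero input during silent periods appears in [8], and triggering on predicted open-loop behavior appears in [9], both for random losses. Our quadratic function solves the parametric Lyapunov equation of low-gain design [10], and inequality (13) below is of the type familiar from mean-square stabilization [1], [2]. The worst-case plant is built from a restricted isometry of Fourier matrices [11].

Section II describes the loop and the network. Section III gives the stability conditions and the design, and Section IV gives the limits. Section V revisits the example of [4], and Section VI concludes.

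Throughout, $\mathbb N_0$ is the set of nonnegative integers, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^\dagger$ is the pseudoinverse. A matrix is Schur if its spectral radius is less than one. Eigenvalues are counted with algebraic multiplicity.

## II. Event-Triggered Control over a Lossy Network

### A. Control System

The plant is

$$
x(t+1)=Ax(t)+Bu(t),\qquad x(0)=x_0,\quad t\in\mathbb N_0, \tag{2}
$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Let $\nu$ be the number of eigenvalues $\lambda$ of $A$ with $|\lambda|\ge1$, and let $H\triangleq\sum_{|\lambda|\ge1}\ln|\lambda|$. We assume $\nu\ge1$, since otherwise no control is needed.

Packet exchanges are attempted at times $\tau_0<\tau_1<\cdots$, which may be finite in number. Attempt $i$ concerns one input vector $v_i$. It fails if $l(i)=1$ and succeeds if $l(i)=0$. With $u(-1)\triangleq0$, the input satisfies

$$
u(\tau_i)=(1-l(i))v_i,\qquad u(t)\in\{0,u(t-1)\}\ \text{ at all other times}. \tag{3}
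$$

A *scheme* is any causal rule for choosing the attempt times, the vectors $v_i$, and the alternative in (3). It may be nonlinear, dynamic, or randomized. The law of [4] is a scheme. An *every-step scheme* is one with $\tau_i=i$ for all $i$.

Our scheme is specified by a gain $K$, a function $V\colon\mathbb R^n\to[0,\infty)$, and $\alpha\in(0,1)$. Define the triggering set $\mathcal T\triangleq\{x: V(Ax)>\alpha V(x)\}$. The law is

$$
\text{attempt at } t \iff x(t)\in\mathcal T,\qquad v_i=Kx(\tau_i),\qquad u(t)=0\ \text{ if there is no attempt at } t. \tag{4}
$$

Thus the actuator applies an input when one arrives and applies zero otherwise.

### B. Characterization of Packet Exchange Failures

Let $L(k)\triangleq\sum_{i=0}^{k-1}l(i)$. We use the loss model of [4].

**Assumption 2.1.** There exist $\rho\in[0,1)$ and a summable sequence $\gamma_k\ge0$, not depending on $x_0$, such that $\mathbb P[L(k)>\rho k]\le\gamma_k$ for all $k\ge1$.

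This model covers Markov losses, jamming with a bounded rate, and their combinations [4]. It requires no independence, so the attacker may use the state and the packet contents [5].

The attacks in Section IV satisfy $L(k)\le\rho_0k+\kappa$ on every path, for constants $\rho_0$ and $\kappa$. (We put $l(i)=0$ for attempts that are never made.) Such an attack satisfies Assumption 2.1 for every $\rho>\rho_0$.

## III. Conditions for Almost Sure Stability of the Closed Loop

**Definition 3.1** ([4])**.** The zero solution is *almost surely asymptotically stable* if two conditions hold. First, $x(t)\to0$ almost surely for every $x_0$. Second, for all $\epsilon,\bar p>0$ there is $\delta>0$ such that $\|x_0\|<\delta$ implies $\mathbb P[\sup_t\|x(t)\|>\epsilon]<\bar p$.

We say that a scheme *tolerates* $\rho$ if it achieves this property for every loss process that satisfies Assumption 2.1 with that $\rho$.

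**Theorem 3.2.** Consider (2) under Assumption 2.1. Suppose that $A+BK$ is Schur, that $V$ is continuous, and that there are $c_1,c_2>0$, $\alpha,\beta\in(0,1)$, and $\varphi\ge1$ such that

$$
c_1\|Kx\|^2\le V(x)\le c_2\|x\|^2,\qquad x\in\mathbb R^n, \tag{5}
$$

$$
V(Ax)\le\varphi V(x),\qquad x\in\mathbb R^n, \tag{6}
$$

$$
V((A+BK)x)\le\beta V(x),\qquad x\in\mathcal T, \tag{7}
$$

$$
(1-\rho)\ln\beta+\rho\ln\varphi<0. \tag{8}
$$

Then the law (4) makes the zero solution almost surely asymptotically stable. Moreover, $D\triangleq\sup_{k\ge0}(L(k)-\rho k)$ is almost surely finite, and there are deterministic $c>0$ and $\mu\in(0,1)$ with

$$
\|x(t)\|\le c\,(\varphi/\beta)^{D/2}\mu^t\|x_0\|,\qquad t\in\mathbb N_0. \tag{9}
$$

*Proof.* We first bound $D$, then $V$, and finally the state.

If $D>s\ge0$, then $L(k)>\rho k+s$ for some $k$. This $k$ exceeds $s$ because $L(k)\le k$. Hence

$$
\mathbb P[D>s]\le\sum_{k>s}\gamma_k, \tag{10}
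$$

which tends to zero as $s\to\infty$, uniformly in $x_0$.

A step without an attempt multiplies $V$ by at most $\alpha$. A successful attempt multiplies it by at most $\beta$, and a failed one by at most $\varphi$. Let $\omega\triangleq\max\{\alpha,\beta^{1-\rho}\varphi^\rho\}$, so that $\omega<1$ by (8). If $k$ attempts are made before time $t$, then

$$
V(x(t))\le\alpha^{t-k}(\beta^{1-\rho}\varphi^\rho)^k(\varphi/\beta)^{L(k)-\rho k}V(x_0)\le\omega^t(\varphi/\beta)^DV(x_0).
$$

Now write $x(t+1)=(A+BK)x(t)+B(u(t)-Kx(t))$. Since $u(t)\in\{0,Kx(t)\}$, (5) gives

$$
\|u(t)-Kx(t)\|\le(c_2/c_1)^{1/2}(\varphi/\beta)^{D/2}\omega^{t/2}\|x_0\|.
$$

Variation of constants yields (9) for any $\mu<1$ that exceeds both $\sqrt\omega$ and the spectral radius of $A+BK$. Both parts of Definition 3.1 follow from (9) and (10). $\square$

Any solution of (1) satisfies these hypotheses with $V(x)=x^{\mathrm T}Px$ and any $\alpha\in(0,1)$. The main difference is that (7) is required only on $\mathcal T$, where the input has a substantial effect. This lets $\beta$ stay away from one while $\varphi$ approaches one.

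The actuator in [4] holds its input until the next attempt. The following corollary covers that actuator.

**Corollary 3.3.** Suppose that $u(t)=u(t-1)$ whenever no attempt is made. Attempt an exchange at $t$ if and only if $x(t)\in\mathcal T$ or $u(t-1)\ne0$. Let the controller return $Kx(t)$ if $x(t)\in\mathcal T$, and $0$ otherwise. If the hypotheses of Theorem 3.2 hold with $\rho$ replaced in (8) by $\rho'\triangleq2\rho/(1+\rho)$, then its conclusions hold for this scheme.

*Proof.* Call an attempt regular if $x(t)\in\mathcal T$. Whenever $x(t)\notin\mathcal T$ we have $u(t)=0$, whatever the channel does. So the state evolves as under (4), driven by the outcomes of the regular attempts.

Among the first $k$ attempts, let $S$ be regular successes and $F$ regular failures. Every other attempt directly follows a regular success, so $k\le2S+F$. Thus $F\le L(k)\le\rho(2S+F)+D$, which implies $F\le\rho'(S+F)+D$. The preceding proof now applies to the regular attempts. $\square$

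### A. Feedback Gain and Trigger Design

Let $(A,B)$ be stabilizable. Choose real coordinates $x=(x_{\mathrm u},x_{\mathrm s})$ in which $A=\operatorname{diag}(A_{\mathrm u},A_{\mathrm s})$, with $A_{\mathrm s}$ Schur and $A_{\mathrm u}\in\mathbb R^{\nu\times\nu}$. Let $B_{\mathrm u}$ be the corresponding block of $B$. Then $(A_{\mathrm u},B_{\mathrm u})$ is controllable.

For $a>0$, all eigenvalues of $\hat A\triangleq e^{a/2}A_{\mathrm u}$ lie outside the unit circle. We may therefore define

$$
Q\triangleq\sum_{j=1}^\infty\hat A^{-j}B_{\mathrm u}B_{\mathrm u}^{\mathrm T}(\hat A^{-j})^{\mathrm T}>0,\qquad P\triangleq Q^{-1}, \tag{11}
$$

$$
V(x)\triangleq x_{\mathrm u}^{\mathrm T}Px_{\mathrm u},\qquad Kx\triangleq-(B_{\mathrm u}^{\mathrm T}PB_{\mathrm u})^\dagger B_{\mathrm u}^{\mathrm T}PA_{\mathrm u}x_{\mathrm u},\qquad\alpha\triangleq e^{-a/(4\nu+1)}. \tag{12}
$$

**Theorem 3.4.** Let $(A,B)$ be stabilizable, and let Assumption 2.1 hold with

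$$
\rho<\frac1{1+8\nu H}.
$$

Choose $a>0$ with $a\ge2H/\nu$ and $4\nu^2\rho a<1-\rho$. Then (11), (12) satisfy the hypotheses of Theorem 3.2 with

$$
\beta=\frac{4\nu-1}{4\nu+1},\qquad\varphi=e^{2\nu a}.
$$

In particular, the law (4) tolerates $\rho$ and satisfies (9). If $\rho<1/(1+16\nu H)$ and $a$ is chosen for $\rho'$ in place of $\rho$, the same conclusions hold for the scheme of Corollary 3.3.

*Proof.* The bound on $\rho$ says that $8\nu H\rho<1-\rho$, so a suitable $a$ exists. Condition (5) is clear from (12).

Replacing $x_{\mathrm u}$ by $Q^{-1/2}x_{\mathrm u}$, we may assume $Q=I$. Then (11) gives $\hat A\hat A^{\mathrm T}=I+B_{\mathrm u}B_{\mathrm u}^{\mathrm T}$. Let $\Pi$ be the orthogonal projection onto the range of $B_{\mathrm u}$. By (12),

$$
V(Ax)=\|A_{\mathrm u}x_{\mathrm u}\|^2,\qquad V((A+BK)x)=\|(I-\Pi)A_{\mathrm u}x_{\mathrm u}\|^2.
$$

Put $b\triangleq2H+\nu a$, so that $a\le b\le2\nu a$. The eigenvalues of $I+B_{\mathrm u}B_{\mathrm u}^{\mathrm T}$ are at least one, and their product is $(\det\hat A)^2=e^b$. Hence none exceeds $e^b$. This matrix is also the identity on the kernel of $\Pi$. Therefore

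$$
(\hat A\hat A^{\mathrm T})^{-1}\ge(I-\Pi)+e^{-b}\Pi=(1-e^{-b})(I-\Pi)+e^{-b}I.
$$

Evaluating both quadratic forms at $A_{\mathrm u}x_{\mathrm u}$ gives

$$
(1-e^{-b})V((A+BK)x)+e^{-b}V(Ax)\le e^{-a}V(x). \tag{13}
$$

It follows that $V(Ax)\le e^{b-a}V(x)$, which implies (6). Since $V((A+BK)x)\le V(Ax)$, it also follows that $V((A+BK)x)\le e^{-a}V(x)$. So the $x_{\mathrm u}$ block of the block-triangular matrix $A+BK$ is Schur, and hence $A+BK$ is Schur.

For $x\in\mathcal T$, (13) shows that $V((A+BK)x)$ is at most $V(x)$ times

$$
\frac{e^{-a}-\alpha e^{-b}}{1-e^{-b}}
=1-\frac{1-e^{-a}}{1-e^{-b}}+\frac{1-\alpha}{e^b-1}
\le1-\frac ab+\frac{a}{(4\nu+1)b}
\le\frac{4\nu-1}{4\nu+1}.
$$

Here we used that $(1-e^{-s})/s$ is decreasing and that $a/b\ge1/(2\nu)$. This proves (7).

Finally, $\ln\beta\le-1/(2\nu)$, so the left side of (8) is at most $-(1-\rho)/(2\nu)+2\nu a\rho<0$. The last assertion follows from $\rho'/(1-\rho')=2\rho/(1-\rho)$. $\square$

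When $H=0$, as for chains of integrators and undamped oscillators, each $\rho<1$ is tolerated by a suitable choice of $a$. The price is a slower guaranteed convergence rate, since $\alpha\to1$ as $a\to0$.

For a sampled continuous-time plant, $H$ is proportional to the sampling period. For instance, a linearized cart and pendulum with poles $0,0,\pm5$ and period $10^{-3}$ has $\nu=3$ and $H=0.005$. Theorem 3.4 then covers $\rho=0.89$, whereas (1) requires $\rho<1/3$ by Proposition 4.1 below.

**Remark 3.5.** The proof also establishes (6) and (7) with $\varphi=e^{b-a}$ and $\beta=e^{-a}$. With these values, (8) reads $2H\rho<(1-\nu\rho)a$. Taking $a$ large therefore covers every $\rho<1/\nu$, the range that deadbeat control provides, for any $H$.

## IV. Limits on the Tolerable Loss Ratio

### A. Earlier Conditions and Every-Step Schemes

We begin with the range of the conditions in [4], [5].

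**Proposition 4.1.** If $m<\nu$, then (1) implies $\rho<m/\nu$.

*Proof.* Let $\mathcal E$ be the real invariant subspace of $A$ for the eigenvalues with $|\lambda|\ge1$. Choose a $P$-orthonormal basis of $\mathcal E$ whose first $\nu-m$ vectors lie in $\ker K$. On these vectors $A$ agrees with $A+BK$. Hadamard's inequality gives

$$
1\le\det(A|_{\mathcal E})^2\le\beta^{\nu-m}\varphi^m.
$$

Thus $(1-\rho)\ln\beta+\rho\ln\varphi$ is nonnegative at $\rho=m/\nu$, and it increases with $\rho$. $\square$

Part of this limitation comes from the transmission pattern. Periodic losses can destroy controllability (see [12]). If $A$ permutes the $n$ coordinates cyclically and $B$ is a coordinate vector, then blocking every $n$th step freezes one coordinate of $A^{-t}x(t)$. No every-step scheme tolerates any $\rho>1/n$ for this plant, while Theorem 3.4 covers all $\rho<1$.

We next show that a gap exists without such special structure. For $\lambda_1,\lambda_2,z\in\mathbb C$, define $y_j=y_j(z)$ by

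$$
y_0=1,\qquad y_1=z,\qquad y_{j+2}=(\lambda_1+\lambda_2)y_{j+1}-\lambda_1\lambda_2y_j. \tag{14}
$$

Call a nonempty Borel set $Z\subset\mathbb C$ *$J$-vulnerable* if there is a finite list $j_1,\dots,j_p$ of positive integers, with mean at most $J$, such that $\prod_{s=1}^p\inf_{z\in Z}|y_{j_s}(z)|\ge1$.

**Lemma 4.2.** Let $\psi\ne0$ be a complex row vector with $\psi B=0$ and $\psi(A-\lambda_1I)(A-\lambda_2I)=0$. Suppose that finitely many $J$-vulnerable sets cover all values $\psi Ax/\psi x$, where $x\in\mathbb R^n$ and $\psi x\ne0$. Then no every-step scheme tolerates any $\rho>1-1/J$.

*Proof.* Take $x_0$ with $\psi x_0\ne0$. The attack proceeds in rounds. At the start $t$ of a round, the attacker finds the first of the sets that contains $z=\psi Ax(t)/\psi x(t)$. It takes the next entry $j$ of that set's list, in cyclic order. It then blocks $j-1$ attempts and passes one. Since $\psi B=0$,

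$$
\psi x(t+j)=\psi A^jx(t)=y_j(z)\,\psi x(t).
$$

The factors from each completed list have a product of modulus at least one. At any time, each set has at most one incomplete list. Hence $|\psi x|$ is bounded away from zero at the starts of rounds. Likewise, $r$ rounds take at most $Jr$ steps plus a constant, and they contain $r$ successes. So $L(k)\le(1-1/J)k+\kappa$ for a constant $\kappa$. $\square$

**Proposition 4.3.** Let $m=1$. Suppose that $A$ has at least two eigenvalues outside the unit circle and spectral radius $e^\eta$ with $\eta\le1$. Then no every-step scheme tolerates any $\rho>1-\eta^{3/4}/11$.

*Proof.* Take two eigenvalues with $|\lambda_1|=e^\eta$ and $|\lambda_2|>1$. By Schur triangularization, there is a two-dimensional invariant space of complex row vectors on which $A$ has these eigenvalues. As $m=1$, this space contains some $\psi\ne0$ with $\psi B=0$. By the Cayley–Hamilton theorem, $\psi(A-\lambda_1I)(A-\lambda_2I)=0$.

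Let $J=\lceil10\eta^{-3/4}\rceil\le11\eta^{-3/4}$. The set $\{|z|\ge1\}$ is $J$-vulnerable with the one-entry list $j_1=1$. By Lemma A.1 and continuity, every point of the closed unit disc has a $J$-vulnerable neighborhood. Compactness and Lemma 4.2 complete the proof. $\square$

Since $H\le\nu\eta$, Theorem 3.4 covers $\rho\le1-8\nu^2\eta$. So for every stabilizable plant in Proposition 4.3 with $\eta<(88\nu^2)^{-4}$, the law (4) tolerates a ratio that no every-step scheme tolerates. The constants are crude, and Section V exhibits a gap at $\eta\approx0.07$.

### B. Arbitrary Schemes

The next theorem shows that the dependence on both $\nu$ and $H$ in Theorem 3.4 is needed.

**Theorem 4.4.** There is an absolute constant $C$ with the following property. For every integer $n\ge2$ and every $h\in(0,1]$, there is a controllable single-input plant with at most $n$ states and $H\le h$ for which no scheme of the form (3) tolerates any $\rho$ with

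$$
\frac{\rho}{1-\rho}>\frac1h\min\Big\{17,\ \frac{C\ln^4(n/h)}{n}\Big\}. \tag{15}
$$

*Proof.* We construct one plant for each term of the minimum. Both have the form

$$
x_\lambda(t+1)=\lambda x_\lambda(t)+u(t),\qquad\lambda\in\Lambda,
$$

where $\Lambda\subset\mathbb C$ is finite and closed under conjugation, and $x_{\bar\lambda}=\overline{x_\lambda}$. This is a real controllable plant with $|\Lambda|$ states. Write $|x|\triangleq\max_\lambda|x_\lambda|$, and fix $x_0$ with $X\triangleq|x_0|>0$.

For a finitely supported sequence $u$ on $\mathbb N_0$, let $\hat u(\lambda)\triangleq\sum_su(s)\lambda^{-s-1}$, and let $\hat u$ be the vector of these values on $\Lambda$. If $u$ is the input on $[t',t)$, shifted to start at zero, then

$$
x_\lambda(t)=\lambda^{t-t'}\big(x_\lambda(t')+\hat u(\lambda)\big). \tag{16}
$$

A *block* is a sequence that is constant on a finite interval and zero elsewhere. By (3), each success contributes one block to the input, and these blocks occupy disjoint intervals.

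Both attacks run in cycles. Each cycle starts at an attempt instant with $|x|\ge X$. If a cycle never ends, the estimates below give $|x(t)|\ge X$ for all large $t$. In either case $x(t)\not\to0$. The first cycle can start at the first attempt, because all eigenvalues will lie outside the unit circle and $u=0$ until then.

*Step 1: the bound $17/h$.* Let $s=h/3$, $\lambda_1=e^{2s}$, and $\lambda_2=e^s$, with coordinates $x_1,x_2$. A nonzero block of length $p$ starting at zero has

$$
\chi\triangleq\frac{\hat u(\lambda_1)}{\hat u(\lambda_2)}=\frac{1+e^{-sp}}{1+e^s}\in[1/3,1].
$$

Let $\mathcal K\triangleq\{x:x_2\ne0,\ 1/6\le x_1/x_2\le2\}$. Outside $\mathcal K$ we have $|x_1-\chi x_2|\ge|x|/6$. Adding $\hat u$ to $x$ does not change $x_1-\chi x_2$. Hence $|x+\hat u|\ge|x|/12$ for $x\notin\mathcal K$, and this is also true for the zero block.

In each cycle the attacker first blocks $\lceil(\ln12)/s\rceil$ attempts. It keeps blocking until an attempt is made with $x\notin\mathcal K$, and it passes that attempt. Before the passed attempt the input is zero. So at each step $|x|$ grows by a factor of at least $e^s$, and $x_1/x_2$ is multiplied by $e^s$. Thus $|x|\ge12X$ at the passed attempt, and by (16), $|x|\ge X$ up to and including the next attempt.

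The uncontrolled state spends at most $(\ln12)/s+1$ steps in $\mathcal K$. A cycle therefore has at most $2(\ln12)/s+2\le17/h$ failures, and a completed cycle has one success. This proves the first bound.

*Step 2: the second plant.* Put

$$
\ell\triangleq\ln\frac nh,\qquad\sigma\triangleq\frac h{4n^2},\qquad M\triangleq\lceil\sigma^{-3}\rceil,\qquad N\triangleq\Big\lfloor\frac n{C_1\ell^3}\Big\rfloor,\qquad d\triangleq4N+2,
$$

where $C_1$ is an absolute constant chosen below. If $N=0$, the minimum in (15) equals 17 once $C\ge17C_1/\ln2$, and Step 1 applies. Assume $N\ge1$.

Let $C_0$ be the constant of Lemma A.2. Since $\ell\ge\ln2$ and $\ln(2M)\le14\ell$, we can fix $C_1$ so that

$$
1+d+2C_0d\ln^3(2M)\le C_1N\ell^3\le n.
$$

In particular $d\le n\le2M$. Let $\mathcal Z$ be the set of $2M$th roots of unity that Lemma A.2 provides for sparsity $d$, together with their conjugates. Define

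$$
f\triangleq e^{h/2},\qquad\Lambda_1\triangleq e^\sigma\mathcal Z,\qquad\Lambda_2\triangleq\{e^{j\sigma}:1\le j\le d\},\qquad\Lambda\triangleq\{f\}\cup\Lambda_1\cup\Lambda_2. \tag{17}
$$

Then $|\Lambda|\le n$. The moduli in $\Lambda_1\cup\Lambda_2$ lie in $[e^\sigma,e^{h/4}]$, and $H\le h/2+n^2\sigma\le h$. Also set

$$
G\triangleq\frac{36\sqrt d}{h},\qquad J\triangleq\Big\lceil\frac4h\ln\frac{16G}\sigma\Big\rceil,\qquad E\triangleq e^{hJ/4}\ge\frac{16G}\sigma.
$$

The attack excites the fast mode $f$. The modes in $\Lambda_1$ prevent a few early successes from removing that excitation, and those in $\Lambda_2$ deal with schemes that wait for a long time.

*Step 3: the attack.* Call an attempt at time $t$ with value $v$ *small* if $|v|\le\sigma|x(t)|$, and *large* otherwise. Suppose that, from some attempt onward, all attempts are small. Then by induction $|u(t)|\le\sigma|x(t)|$ and

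$$
|x(t+1)|\ge e^\sigma|x(t)|-|u(t)|\ge|x(t)|.
$$

So $|x|$ does not decrease until a large attempt is made. A cycle has up to three phases.

*Phase 1.* Pass small attempts until a large one is made, at time $t_1$ with value $v$. Then $X\le|x(t_1)|<|v|/\sigma$. Block this attempt if $|x_f(t_1)|\ge|v|/4$, and pass it otherwise. Block all further attempts before $t_2\triangleq t_1+J$.

The input on $[t_1,t_2)$ is zero in the first case. In the second it is one block of height $v$ starting at $t_1$. Such a block has $|\hat u(f)|\ge|v|/2$, and $|\hat u(\lambda)|\le|v|/\sigma$ for all $\lambda\in\Lambda$. In both cases (16) gives

$$
|x_f(t_2)|\ge E^2|v|/4,\qquad\max_{\lambda\in\Lambda_1}|x_\lambda(t_2)|\le2E|v|/\sigma. \tag{18}
$$

*Phase 2.* Pass the first $N$ attempts in $[t_2,t_2+M)$, or all of them if there are fewer. Let $t_3\le\infty$ be the time of the next attempt. Fix a finite $t\in[t_2,t_3]$.

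The input $u$ on $[t_2,t)$ has at most $N+1$ blocks, counting a possible remainder from Phase 1. All of them start before $t_2+M$. Put $Y\triangleq|x(t_2)+\hat u|$. Lemma A.3(a) and (18) give

$$
E^2|v|/4\le Y+|\hat u(f)|\le Y+G\big(Y+2E|v|/\sigma\big).
$$

Since $G\ge1$ and $E^2/4\ge4GE/\sigma$, we obtain $Y\ge E|v|/\sigma\ge X$. By (16),

$$
|x(t)|\ge e^{\sigma(t-t_2)}X.
$$

If $N$ attempts were passed, the next cycle starts at $t_3$.

*Phase 3.* Otherwise $t_3\ge t_2+M$, so $|x(t_3)|\ge e^{\sigma M}X$. From $t_3$ on, pass small attempts until a large one is made, at time $t_4$ with value $v'$. Then $|v'|>\sigma e^{\sigma M}X$.

Let $\mathcal U_0$ consist of the sums of at most $N+1$ blocks with $u(0)=v'$. Let $\mathcal U_1$ consist of the sums of at most $N$ blocks with $u(0)=0$. For $u_0\in\mathcal U_0$ and $u_1\in\mathcal U_1$, Lemma A.3(b) gives

$$
|\hat u_0-\hat u_1|\ge(\sigma/4)^{d-1}|v'|\ge4(\sigma/4)^de^{\sigma M}X\ge4X.
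$$

The last step holds because $d\le1/(4\sigma)$, so that $d\ln(4/\sigma)\le\sigma^{-2}\le\sigma M$.

By the triangle inequality, at least one of the two families has $|x(t_4)+\hat u|\ge X$ for all its members. Block the attempt at $t_4$ if $\mathcal U_1$ has this property, and pass it otherwise. Then pass the next $N$ attempts. By (16), $|x(t)|\ge X$ up to and including the following attempt, where the next cycle starts.

*Step 4: the loss ratio.* Every cycle has at most $J+1$ failures, and every completed cycle has at least $N$ successes. Hence

$$
L(k)\le(J+1)\Big(1+\frac{k-L(k)}N\Big).
$$

Assumption 2.1 therefore holds whenever $\rho/(1-\rho)>(J+1)/N$. Now $J+1$ is at most an absolute constant times $\ell/h$, and $N\ge n/(2C_1\ell^3)$. This gives the second bound in (15). $\square$

To compare the two directions, let $R(n,h)$ be the supremum of $\rho/(1-\rho)$ over those $\rho$ for which every stabilizable plant with $\nu\le n$ and $H\le h$ admits a scheme that tolerates $\rho$. Theorems 3.4 and 4.4 give

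$$
\frac1{8nh}\le R(n,h)\le\frac{\min\{17n,\ C\ln^4(n/h)\}}{nh},\qquad n\ge2,\quad0<h\le1.
$$

## V. Numerical Example

We return to the plant of [4],

$$
A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix}.
$$

Stability is shown there for $\rho=0.4$. By Proposition 4.1, conditions (1) cannot reach $0.5$. We show that Theorem 3.2 with a nonquadratic $V$ gives $\rho=0.77$, and that no every-step scheme tolerates more than $0.75$.

Let $\psi=[1.2\ \ {-0.1}]$, so that $\psi B=0$ and $\psi AB=0.137$. Recurrence (14) becomes $y_{j+2}=2.1y_{j+1}-1.15y_j$. Choose

$$
K=\frac{0.93\,\psi A-\psi A^2}{0.137}\approx[-0.602\ \ {-0.925}].
$$

Then $A+BK$ has eigenvalues $0$ and $0.93$, and $\psi A^j(A+BK)=y_j(0.93)\,\psi A$ for all $j\ge0$. With $\alpha=0.999$, define

$$
W(x)\triangleq\sup_{q\ge0}(3/4)^q|\psi A^{q+1}x|,\qquad V(x)\triangleq\min_{0\le j\le3}\alpha^{-j}W(A^jx)^2.
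$$

The function $W$ is a norm with $W(Ax)\le\frac43W(x)$, and $A$ is invertible. So (5) holds, and (6) holds with $\varphi=16/9$.

If the minimum defining $V(x)$ is attained at some $j\ge1$, then $V(Ax)\le\alpha V(x)$. Hence $x\in\mathcal T$ implies $V(x)=W(x)^2\ge|\psi Ax|^2$, and so

$$
V((A+BK)x)\le\alpha^{-3}\Big(\sup_{q\ge0}(3/4)^q|y_{q+4}(0.93)|\Big)^2V(x).
$$

For $q=0,\dots,6$, the terms in the supremum are at most

$$
0.372,\quad0.054,\quad0.157,\quad0.281,\quad0.341,\quad0.356,\quad0.340.
$$

For $q\ge7$ they are below $0.33$, because solving the recurrence gives $|y_j(0.93)|\le1.142\cdot1.15^{j/2}$. Thus (7) holds with $\beta=0.139$. Since $0.23\ln0.139+0.77\ln(16/9)<-0.01$, the law (4) tolerates $\rho=0.77$.

For every-step schemes we apply Lemma 4.2 with $J=4$. Here $z$ is real, $y_4(z)=4.431z-3.749$, and $|y_{10}(z)|\ge9.53-8.21z$ on $[0,1]$. The following sets cover $\mathbb R$.

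| Set | List | Lower bound on the product |
|---|---|---|
| $(-\infty,0.62]$ | $4$ | $1.001$ |
| $[0.62,0.8]$ | $1,1,10$ | $1.13$ |
| $[0.8,0.9]$ | $1,1,10$ | $1.37$ |
| $[0.9,1]$ | $1,1,10$ | $1.06$ |
| $[1,\infty)$ | $1$ | $1$ |

Hence no every-step scheme, linear or not, tolerates any $\rho>0.75$.

## VI. Conclusion

When failures are counted per attempt, transmitting only where the input is needed removes the ceiling $m/\nu$ of the earlier event-triggered conditions. An explicit static gain and quadratic trigger tolerate any prescribed $\rho<1/(1+8\nu H)$ for a stabilizable plant. For weakly unstable plants and actuators of the form (3), this is optimal in the worst case up to logarithmic factors. We have not determined the exact threshold of an individual plant. That question, the logarithmic gap, and the effect of disturbances are left for future work.

## Appendix

The first lemma supplies the lists used in Proposition 4.3.

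**Lemma A.1.** Let $|\lambda_1|=e^\eta$ with $\eta\in(0,1]$, let $|\lambda_2|>1$, and let $J=\lceil10\eta^{-3/4}\rceil$. For each $z\in\mathbb C$ there is a finite list $j_1,\dots,j_p$ of positive integers with mean $J$ such that $\prod_s|y_{j_s}(z)|>1$.

*Proof.* Suppose that this fails for some $z$. The one-entry list gives $|y_J|\le1$. For $1\le i<J<j$, the list with $j-J$ copies of $i$ and $J-i$ copies of $j$ has mean $J$. Hence

$$
\frac{\ln|y_j|}{j-J}\le-\frac{\ln|y_i|}{J-i}\qquad\text{whenever }y_iy_j\ne0.
$$

No two consecutive terms of $y$ vanish. So $g\triangleq\sup_{j>J}(\ln|y_j|)/(j-J)$ is finite, and $|y_j|\le e^{g(j-J)}$ for all $j\ge1$.

Let $\mathcal S$ be the space of complex sequences $w$ that obey the recurrence in (14), with coordinates $(w_0,w_1)\in\mathbb C^2$. Since $|y_J|\le1$, the sequence $y$ is not geometric, so $y$ and its shift span $\mathcal S$. Therefore

$$
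\mathcal C'\triangleq\{w\in\mathcal S:|w_j|\le e^{gj}\text{ for all }j\ge1\}
$$

has nonempty interior. It is also compact, convex, and invariant under multiplication by scalars of modulus one.

Let $\mathcal C\triangleq\{w\in\mathcal C':|w_0|\le1\}$. The shift multiplied by $e^{-g}$ maps $\mathcal C'$ onto $\mathcal C$. Taking four-dimensional volumes,

$$
e^{2\eta-4g}\le|\lambda_1\lambda_2|^2e^{-4g}=\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal C'}\le1.
$$

In particular $g\ge\eta/2$.

Put $\epsilon\triangleq e^{-gJ}<1$, so that $y/\epsilon\in\mathcal C'$. By convexity, the map

$$
w\mapsto(1-\epsilon)w+\frac{w_0}{|w_0|}\,y
$$

sends $\{w\in\mathcal C':w_0\ne0\}$ into $\mathcal C'\setminus\mathcal C$. It preserves the argument of $w_0$ and replaces $|w_0|$ by $(1-\epsilon)|w_0|+1$. For fixed $w_0$, it scales $w_1$ by $1-\epsilon$ and translates it. So it is injective, with Jacobian at least $(1-\epsilon)^4$. Consequently,

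$$
e^{2\eta-4g}\le1-(1-\epsilon)^4. \tag{19}
$$

The right side is at most $4\epsilon$, so $g(J-4)\le\ln4$. As $J\ge10$, this gives $gJ<3$ and hence $1-\epsilon\ge gJ/4$. Taking logarithms in (19) yields $(gJ/4)^4\le4g$. Thus $J^4\le1024/g^3\le8192/\eta^3$, which contradicts the choice of $J$. $\square$

The next statement follows from [11, Theorem 3.7] with a fixed isometry constant of at most $1/2$. Small values of $d$ and $p$ are absorbed into $C_0$.

**Lemma A.2** ([11])**.** There is an absolute constant $C_0$ with the following property. For all integers $p\ge2$ and $1\le d\le p$, there is a set $\mathcal Z$ of at most $C_0d\ln^3p$ complex $p$th roots of unity such that

$$
\max_{\zeta\in\mathcal Z}\Big|\sum_{s=0}^{p-1}\xi_s\zeta^{-s}\Big|\ge\frac{\|\xi\|}{\sqrt2}
$$

for every $\xi\in\mathbb C^p$ with at most $d$ nonzero entries.

The last lemma uses the notation of Step 2 in the proof of Theorem 4.4.

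**Lemma A.3.** For the plant (17), the following statements hold.

(a) If $u$ is a sum of at most $N+1$ blocks on disjoint intervals that all start before $M$, then $|\hat u(f)|\le G\max_{\lambda\in\Lambda_1}|\hat u(\lambda)|$.

(b) If $u$ is a sum of at most $2N+1$ blocks, then $\max_{\lambda\in\Lambda_2}|\hat u(\lambda)|\ge(\sigma/4)^{d-1}|u(0)|$.

*Proof.* Let $w(s)\triangleq u(s)-u(s-1)$, with $u(-1)=0$. In both cases $w$ has at most $d$ nonzero entries, and

$$
(\lambda-1)\hat u(\lambda)=\sum_sw(s)\lambda^{-s}. \tag{20}
$$

(a) Put $\xi_s\triangleq w(s)e^{-\sigma s}$, and let $U$ be the Euclidean norm of $(\xi_s)_{s<2M}$. Only the end of the last block can give a nonzero entry at an index $s^*\ge2M$. If it does, then

$$
|w(s^*)|=|u(M)|\le\sum_{s\le M}|w(s)|\le e^{\sigma M}\sqrt d\,U.
$$

Since $e^{\sigma M}\ge\sigma^{-2}\ge4\sqrt d$, it follows that $|\xi_{s^*}|\le e^{-\sigma M}\sqrt d\,U\le U/4$.

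We have $|\lambda-1|\le3$ on $\Lambda_1$. So (20) and Lemma A.2 give

$$
3\max_{\lambda\in\Lambda_1}|\hat u(\lambda)|\ge\frac U{\sqrt2}-\frac U4\ge\frac U3.
$$

On the other hand, $f\ge e^\sigma$ and $f-1\ge h/2$, so

$$
\frac h2|\hat u(f)|\le\sum_s|\xi_s|\le2\sqrt d\,U.
$$

These two estimates give (a) with $G=36\sqrt d/h$.

(b) We may assume $w(0)=u(0)\ne0$. Define the polynomial

$$
q(y)\triangleq y\prod_{s\ge1:\ w(s)\ne0}\frac{y-e^{-\sigma s}}{1-e^{-\sigma s}}=\sum_{j=1}^dq_jy^j.
$$

The product has at most $d-1$ factors, and $1-e^{-\sigma s}\ge\sigma/2$. Hence $\sum_j|q_j|\le(4/\sigma)^{d-1}$. By construction and (20),

$$
u(0)=\sum_sw(s)q(e^{-\sigma s})=\sum_{j=1}^dq_j(e^{j\sigma}-1)\hat u(e^{j\sigma}).
$$

Since $0<e^{j\sigma}-1<1$ for $1\le j\le d$, (b) follows. $\square$
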